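\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{\bf Online Inference of Nonconvex Constrained Optimization:\\ Saddle Avoidance and the Exact Momentum Range for Sequential Quadratic Programming}
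\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online inference for nonconvex stochastic programs with nonlinear equality constraints and box constraints. Gao, Ng, Mahoney and Na recently proved that a stochastic sequential quadratic programming (SSQP) method with gradient momentum is asymptotically normal with the optimal primal-dual covariance. Their theorem assumes that the iterates converge almost surely to one prescribed minimizer, which can fail as soon as there are two. We remove this assumption. Suppose that a constraint qualification holds, the KKT points are nondegenerate, and the noise excites the saddle points. With a suitable Hessian modification, the iterates then converge almost surely to a strict local minimizer, and the normal limit holds conditionally on the minimizer reached. We also determine how much momentum is needed. For stepsizes $k^{-b_1}$, momentum weights $k^{-b_2}$, and gradient noise with $q\ge2$ moments, the normal limit holds for all such problems \emph{if and only if} $b_1/(2q-2)\le b_2<b_1$. The earlier theorem required $q>2$ and $1/2<b_2<b_1$. In part of the new range, the method can select a wrong active set infinitely often and still be efficient. Finally, plug-in confidence intervals are valid with two moments instead of four.
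\end{abstract}

\noindent{\it Keywords:} constrained inference; stochastic SQP; gradient momentum; saddle avoidance; conditional central limit theorem

\section{Introduction}\label{sec:1}

This paper concerns the stochastic program
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\E[F(x;\zeta)]\qquad\text{s.t.}\qquad c(x)=0,\quad \ell\le x\le u .
\end{equation}
The bounds $\ell<u$ are finite, and $\X=[\ell,u]$ is the resulting box. The functions $f$, $F(\cdot;\zeta)$ and $c:\R^d\to\R^m$ are of class $C^2$, and the Hessians of $f$ and $c$ are Lipschitz on $\X$. No convexity is assumed. From a stream of i.i.d.\ samples $\zeta_0,\zeta_1,\dots$, we wish to estimate a local solution together with its Lagrange multipliers, and to attach confidence intervals to both.

The benchmark is the offline constrained $M$-estimator, whose limiting covariance is optimal in the local asymptotic minimax sense. \citet{DR} and \citet{DDJ24} reached this benchmark with online methods that project onto the feasible set. \citet{GNMN} dispensed with projections. Their SSQP method solves one quadratic program per sample and uses a moving average of the stochastic gradients. Write $w=(x,\lambda,\mu)$ for the primal-dual variable. With stepsize $1/(k+1)$, their main theorem gives
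\begin{equation}\label{eq:benchmark}
\sqrt n\,(w_n-w^\star)\xrightarrow{d}\mathcal N(0,\Omega^\star),
\end{equation}
and their lower bound shows that $\Omega^\star$ is the optimal primal-dual covariance.

Two issues are left open by this result. First, it \emph{assumes} that $x_k$ converges almost surely to a fixed strict local minimizer $x^\star$. The accompanying global theorem shows only that a KKT residual vanishes, which leaves room for convergence to a saddle point. The assumption is already false for a one-dimensional double well, where the limit is random (Appendix~\ref{app:A}). Second, the momentum weight must decay faster than $k^{-1/2}$. The proof uses this to make the averaged gradient converge almost surely, so that the active set is eventually always correct. It is not clear whether efficiency requires so much averaging. We therefore ask: \emph{Is the SSQP estimator efficient without any assumption on its limit, and for which momentum weights?}

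\subsection{Backbone: a two-sided linearization of SSQP}

Let the stepsize be of order $\alpha_k\asymp k^{-b_1}$ and the momentum weight of order $\beta_k\asymp k^{-b_2}$. Suppose that the gradient noise has $q\ge2$ moments. Our main result, Theorem~\ref{thm:main}, covers the range
\begin{equation}\label{eq:range}
\frac{b_1}{2(q-1)}\le b_2<b_1\le1 .
\end{equation}
It states that the iterates converge to a strict local minimizer, and that the primal-dual normal limit holds conditionally on that minimizer. Theorem~\ref{thm:sharp} shows that neither bound on $b_2$ can be relaxed. The table compares the two sets of guarantees.

\begin{center}\small
\begin{tabular}{lll}
\toprule
 & \citet{GNMN} & This paper\\
\midrule
Convergence to a minimizer & assumed & proved\\
Exponents for convergence & $b_1>3/4$,\ \ $2-2b_1<b_2<2b_1-1$ & $0<b_2<b_1$\\
Moments for normality & $2+\delta$ & $q\ge2$\\
Exponents for normality & $1/2<b_2<b_1$,\ \ $b_1>\frac{2-2\delta}{2+\delta}$ & \eqref{eq:range}, which is sharp\\
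Moments for confidence intervals & $4$ & $2$\\
\bottomrule
\end{tabular}
\end{center}

The assumption on the limit is replaced by conditions on the problem. All KKT points must be nondegenerate, which is a generic property, and the noise must have a component of negative curvature at each saddle. The improved moments and exponents for normality need no condition at the other KKT points (Theorem~\ref{thm:local}).

The proofs rest on two ideas. The first is to allow wrong active sets and bound their expected effect. A sample of size $1/\beta_k$ arrives with probability about $\beta_k^q$ and disturbs the averaged gradient for about $1/\beta_k$ steps. The resulting bias is of order $\beta_k^{q-1}$, and comparing it with $\sqrt{\alpha_k}$ gives \eqref{eq:range}.

The second is to linearize the method at an \emph{arbitrary} nondegenerate KKT point. On the event of convergence to that point, we solve the stable directions forward in time and the unstable directions backward. At a minimizer, the error is then a weighted sum of past noise, which gives normality. At a saddle, part of the present error would equal a weighted sum of future noise. Independence rules this out.

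\subsection{Related literature and contribution}

The algorithm and the covariance $\Omega^\star$ are those of \citet{GNMN}. We only specify the Hessian modification, which they leave free. Convergence of stochastic SQP to stationarity was studied by \citet{BCRZ}, \citet{NAK} and \citet{CRZ}. Recent work treats momentum \citep{WPZC}, interior-point variants \citep{FKNDL}, and heavy tails \citep{WFN}. For equality constraints, \citet{NM} and \citet{YN} prove asymptotic normality, and \citet{FNMK} reach second-order stationary points using increasingly accurate random models. We know of no earlier proof that a single-sample SQP method with inequality constraints avoids saddles, and of no necessary and sufficient condition on its momentum.

Saddle avoidance in stochastic approximation goes back to \citet{Pem} and \citet{BD}. Expressing an unstable coordinate through future noise is an idea that we take from the latter. \citet{GPS} and \citet{BBHS} treat unconstrained momentum methods, and \citet{Pel} proves central limit theorems conditional on the limit point. For constrained and nonsmooth problems, the closest results are those of \citet{DDJ21} and \citet{BHS} on subgradient and projected methods. Combined with \citet{DDJ24}, they give a primal theory of the kind sought here, provided that projections can be computed. These results do not cover SSQP. Its iterates are infeasible, its scaling matrix depends on the whole past, and its step is a nonlinear function of correlated noise.

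\subsection{Organization and notation}

Section~\ref{sec:2} collects the conditions on the constraints and the KKT points. Section~\ref{sec:3} describes the method and proves convergence of the iterates. Section~\ref{sec:4} contains the main results, and Section~\ref{sec:5} concludes. Examples and proofs are in the appendices.

The norm $\|\cdot\|$ is Euclidean or spectral, and $A^\dagger$ is the pseudoinverse. Scalar functions act on symmetric matrices through their eigenvalues. In particular $A_\pm=(|A|\pm A)/2$, and $\clip_{[a,b]}$ truncates the eigenvalues to $[a,b]$. We abbreviate $f_k=f(x_k)$, $c_k=c(x_k)$, and so on, and we set $\F_k=\sigma(\zeta_0,\dots,\zeta_{k-1})$. We say that $X_n=o_p(s_n)$ \emph{on} an event $E$ if $X_n\one_E/s_n\to0$ in probability. The constant $C$ may change from line to line.

\section{Preliminaries and Nondegeneracy}\label{sec:2}

The Lagrangian of \eqref{eq:problem} is $\mathcal L(w)=f(x)+\lambda^\top c(x)+\mu_1^\top(\ell-x)+\mu_2^\top(x-u)$, where $\mu=(\mu_1,\mu_2)$. We call $w$ a KKT triplet, and $x$ a KKT point, if $x$ is feasible, $\nabla_x\mathcal L(w)=0$, $\mu\ge0$, and $\mu_1^\top(\ell-x)=\mu_2^\top(x-u)=0$. Let $\K$ be the set of KKT points.

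\subsection{Constraint relaxation}

The linearized constraints may have no solution in the box. \citet{GNMN} therefore relax them with a parameter $\theta\in[0,1]$:
\begin{equation}\label{eq:relax}
\theta c(x)+\nabla c(x)\Delta x=0,\qquad x+\Delta x\in\X .
\end{equation}
Like them, we use the extended generalized Mangasarian--Fromovitz constraint qualification (EGMFCQ). It holds at $x\in\X$ if $\nabla c(x)$ has full row rank and some $z$ satisfies $c(x)+\nabla c(x)z=0$, with $z_i>0$ whenever $x_i=\ell_i$ and $z_i<0$ whenever $x_i=u_i$. It follows from linear independence of the gradients of the equality constraints and active bounds (LICQ). We need the following locally uniform version of their feasibility and multiplier bounds.

\begin{lemma}\label{lem:cq}
Let EGMFCQ hold at $\bar x\in\X$, and let $\kappa_2>0$. There are a neighborhood $U$ of $\bar x$ in $\X$ and constants $\bar\theta,C>0$ such that the following hold for all $x\in U$.
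\begin{enumerate}
\item[(a)] The system \eqref{eq:relax} is feasible for every $\theta\in[0,\bar\theta]$.
\item[(b)] If $c(\bar x)=0$, it is feasible for $\theta=1$. Moreover, for $\theta=1$ and $\|B\|\le\kappa_2$, all KKT multipliers for minimizing $g^\top\Delta x+\frac12\Delta x^\top B\Delta x$ over \eqref{eq:relax} have norm at most $C(1+\|g\|)$.
\end{enumerate}
\end{lemma}

\subsection{Nondegenerate KKT points and the optimal covariance}

Fix a KKT triplet $w^\star$. Let $a(x)$ stack $c(x)$ with those entries of $\ell-x$ and $x-u$ that vanish at $x^\star$, and let $\nu^\star$ be the corresponding multipliers. Put $J(x)=\nabla a(x)$, $J^\star=J(x^\star)$ and $W^\star=\nabla_x^2\mathcal L(w^\star)$. Let $P^\star$ be the orthogonal projection onto $\ker J^\star$. The reduced Hessian is $R^\star=P^\star W^\star P^\star$, and $\Pi^\star$ is the orthogonal projection onto its negative eigenspace.

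\begin{definition}
A KKT point is \emph{nondegenerate} if LICQ holds there, every active bound has a positive multiplier, and $R^\star$ is nonsingular on $\ker J^\star$. Such a point is a \emph{minimizer} if $\Pi^\star=0$, and a \emph{saddle} otherwise.
\end{definition}

The nondegenerate minimizers are exactly the points satisfying LICQ, strict complementarity and the second-order sufficient condition. They are strict local minimizers, and they are the targets considered by \citet{GNMN}. With $\Sigma^\star=\operatorname{Cov}(\nabla F(x^\star;\zeta))$, the optimal covariance at such a point is
\[
\Omega^\star=(H^\star)^{-1}\begin{pmatrix}\Sigma^\star&0\\0&0\end{pmatrix}(H^\star)^{-1},\qquad
H^\star=\begin{pmatrix}W^\star&J^{\star\top}\\J^\star&0\end{pmatrix}.
\]
Vectors and matrices indexed by $(x,\nu)$ are padded with zeros in the positions of the inactive multipliers whenever we compare them with $w$.

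Nondegeneracy is generic. This fact is classical \citep{SR}, and we include a short proof of the form we use.

\begin{proposition}\label{prop:generic}
Suppose that LICQ holds at every feasible point. For Lebesgue almost every $v\in\R^d$, the problem with objective $f(x)-v^\top x$ has finitely many KKT points, and all of them are nondegenerate.
\end{proposition}

\section{SSQP with Momentum}\label{sec:3}

\subsection{Estimation procedure}\label{sec:3.1}

We recall the method of \citet{GNMN}. It uses constants $\tau\in(0,1)$, $\psi\ge0$, $p\ge1$, and deterministic sequences in $(0,1]$ that satisfy, for all large $k$,
\[
\alpha_k=\iota_1(k+1)^{-b_1},\qquad \beta_k=\iota_2(k+1)^{-b_2},\qquad \gamma_k=\iota_3(k+1)^{-b_3}.
\]
Here $\iota_j>0$ and $b_j\in(0,1]$. The initial values are deterministic, with $x_0\in\X$.

At step $k$, let $\theta_k$ be the largest number in $\{1,\tau,\tau^2,\dots\}\cup\{0\}$ for which \eqref{eq:relax} is feasible at $x_k$. After observing $\zeta_k$, form
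\begin{gather*}
\bar g_k=(1-\beta_k)\bar g_{k-1}+\beta_k\nabla F(x_k;\zeta_k),\qquad
\bar Q_k=(1-\gamma_k)\bar Q_{k-1}+\gamma_k\nabla^2F(x_k;\zeta_k),\\
\bar W_k=\bar Q_k+\sum_{i=1}^m[\lambda_k]_i\nabla^2c_i(x_k),\qquad \bar B_k=\M(\bar W_k,w_k).
\end{gather*}
The modification rule $\M$ is a measurable map with $\kappa_1I\preceq\M\preceq\kappa_2I$, where $0<\kappa_1\le\kappa_2$. Let $\Delta x_k$ solve
\begin{equation}\label{eq:qp}
\min_{\Delta x}\ \bar g_k^\top\Delta x+\tfrac12\Delta x^\top\bar B_k\Delta x\qquad\text{s.t.}\qquad \theta_kc_k+\nabla c_k\Delta x=0,\quad x_k+\Delta x\in\X,
\end{equation}
and let $(\lambda_k^{\rm sub},\mu_k^{\rm sub})$ be any associated multipliers. The update is
\[
w_{k+1}=w_k+\bar\alpha_k\Delta w_k,\qquad \Delta w_k=(\Delta x_k,\ \lambda_k^{\rm sub}-\lambda_k,\ \mu_k^{\rm sub}-\mu_k),
\]
where $\alpha_k\le\bar\alpha_k\le\min\{1,\alpha_k+\psi\alpha_k^p\}$. The stepsize and the multipliers may be chosen in any $\F_{k+1}$-measurable way. All iterates $x_k$ lie in $\X$.

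Convergence will hold for every rule $\M$. For inference, the rule should preserve positive curvature along the constraints and reverse negative curvature.

\begin{definition}\label{def:exact}
The rule $\M$ is \emph{exact} at a nondegenerate KKT triplet $w^\star$ if $B^\star=\M(W^\star,w^\star)$ satisfies
\[
(B^\star-W^\star)P^\star=2R^\star_-,\qquad \|\M(W,w)-B^\star\|\le C(\|W-W^\star\|+\|w-w^\star\|)\quad\text{for all }(W,w).
\]
\end{definition}

At a minimizer, the first condition says that $B^\star$ and $W^\star$ agree on $\ker J^\star$. An exact rule can be built from a single parameter $\kappa\ge1$, without guessing the active set:
\begin{equation}\label{eq:rule}
\begin{aligned}
\hat P&=\big(I-\kappa\{\nabla c(x)^\top\nabla c(x)+\diag(\mu_1+\mu_2)\}\big)_+,\\
\M(W,w)&=\clip_{[1/\kappa,\,2\kappa]}\big\{W+2(\hat PW\hat P)_-+\kappa(I-\hat P)\big\}.
\end{aligned}
\end{equation}
Reversing negative eigenvalues is a standard device for unconstrained Newton methods \citep{Gre,PMR}.

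\begin{lemma}\label{lem:rule}
Given finitely many nondegenerate KKT triplets, the rule \eqref{eq:rule} is exact at all of them for every sufficiently large $\kappa$.
\end{lemma}

\begin{remark}[One rule for the whole run]
The global analysis of \citet{GNMN} uses $\bar B_k\succeq\kappa_1I$, while their local analysis uses $\bar B_k\to W^\star$. Both can hold only when $W^\star\succ0$. Exactness removes this conflict, and every subproblem remains strongly convex.
\end{remark}

\subsection{Global almost-sure convergence}

\subsubsection{Assumptions}

Let $\xi(x;\zeta)=\nabla F(x;\zeta)-\nabla f(x)$ and $\xi_k=\xi(x_k;\zeta_k)$.

\begin{assumption}\label{ass:noise}
For $x\in\X$, the estimates $\nabla F(x;\zeta)$ and $\nabla^2F(x;\zeta)$ are unbiased, and $\sup_{x\in\X}\E\|\nabla^2F(x;\zeta)\|^2<\infty$. For some $q\ge2$, the family $\{\|\xi(x;\zeta)\|^q:x\in\X\}$ is uniformly integrable.
\end{assumption}

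The last condition holds if $\E\sup_{x\in\X}\|\nabla F(x;\zeta)\|^q<\infty$. For $q=2$, it also follows from a uniformly bounded moment of order $2+\delta$.

As usual for SQP, nothing can be promised where the constraint qualification fails. We therefore work on the event
\[
\G=\{\text{EGMFCQ holds at every accumulation point of }(x_k)\}.
\]
This event is certain if EGMFCQ holds throughout $\X$. A condition on the feasible set alone also suffices.

\begin{proposition}\label{prop:G}
Suppose that EGMFCQ holds at every feasible point. There is $\epsilon_0>0$ such that $\G$ is certain whenever $\|c(x_0)\|\le\epsilon_0$ and all stepsizes $\bar\alpha_k$ are at most $\epsilon_0$.
\end{proposition}

The bound on the stepsizes affects only finitely many of them, so it is compatible with Section~\ref{sec:3.1}.

\subsubsection{Almost-sure convergence}

We split the error of the averaged gradient into filtered noise and lag:
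\[
\bar g_k-\nabla f_k=\bar\xi_k+\phi_k,\qquad \bar\xi_k=(1-\beta_k)\bar\xi_{k-1}+\beta_k\xi_k,\qquad\bar\xi_{-1}=0.
\]
The lag then satisfies
\begin{equation}\label{eq:lag}
\phi_{k+1}=(1-\beta_{k+1})(\phi_k+\nabla f_k-\nabla f_{k+1}).
\end{equation}
For small $b_2$, the sequence $\bar\xi_k$ may be unbounded almost surely. It is nevertheless small most of the time.

\begin{lemma}\label{lem:window}
Under Assumption~\ref{ass:noise}, let $b_2<b_1$. Then $\E\|\bar\xi_k\|^2\le C\beta_k$ and $\|\phi_k\|\le C\alpha_k/\beta_k$ for a deterministic $C$. Moreover, almost surely,
\[
\lim_{n\to\infty}\ \sup_{N>n}\ \frac{\sum_{k=n}^{N-1}\alpha_k\min\{1,\|\bar\xi_k\|\}}{1+\sum_{k=n}^{N-1}\alpha_k}=0 .
\]
\end{lemma}

\begin{theorem}\label{thm:global}
Under Assumption~\ref{ass:noise}, let $0<b_2<b_1\le1$ and let $\K$ be finite. Almost surely on $\G$, the sequence $x_k$ converges to a KKT point.
\end{theorem}

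The global theorem of \citet{GNMN} does not need $\K$ to be finite. It concerns the KKT residual rather than the iterates, assumes bounded subproblem multipliers along the run, and requires $b_1>3/4$.

\section{Asymptotic Normality and Inference}\label{sec:4}

\subsection{Saddle avoidance and normality of the last iterate}

The following condition takes the place of assumed convergence.

\begin{assumption}\label{ass:landscape}
The set $\K$ is finite, every KKT point is nondegenerate, and $\M$ is exact at each of them. At every saddle, $\Pi^\star\Sigma^\star\Pi^\star\ne0$.
\end{assumption}

Proposition~\ref{prop:generic} and Lemma~\ref{lem:rule} address the first sentence. The second asks for noise in just one direction of negative curvature. It cannot simply be dropped, since a noiseless run can stay at a saddle forever.

We also impose conditions on the secondary parameters:
\begin{equation}\label{eq:secondary}
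\begin{gathered}
b_3>\max\{b_1/2,\ b_1-b_2\},\qquad p>\tfrac32-\tfrac{b_2}{2b_1},\qquad \iota_1>\tfrac12\ \text{ if }b_1=1;\\
\text{if }b_3=1,\text{ then either }\iota_3>\tfrac12,\text{ or }\iota_3>\tfrac{b_1}4\text{ and }b_2>\tfrac{b_1}2 .
\end{gathered}
\end{equation}
They always hold for $\iota_1=\iota_3=b_3=1$ and $p\ge3/2$. Every choice of exponents and constants allowed in the normality theorem of \citet{GNMN} satisfies \eqref{eq:secondary}, and also \eqref{eq:range} with $q=2$.

The first lemma controls large excursions of the filtered noise. It is an estimate of the type of \citet{FN}.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{ass:noise}, let $b_2<1$. For every $\delta>0$,
\[
\E\big[\|\bar\xi_k\|\one\{\|\bar\xi_k\|>\delta\}\big]=o(\beta_k^{q-1}).
\]
\end{lemma}

The second linearizes the step, whether or not the subproblem finds the right active set. For a nondegenerate $w^\star$ at which $\M$ is exact, define
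\[
D^\star=B^\star-W^\star,\qquad H_B=\begin{pmatrix}B^\star&J^{\star\top}\\J^\star&0\end{pmatrix},\qquad \Gamma=H_B^{-1}\begin{pmatrix}I\\0\end{pmatrix},
\]
and let $\Gamma_x$ be the primal block of $\Gamma$.

\begin{lemma}\label{lem:step}
We have $\Gamma_x=|R^\star|^\dagger$ and $\Gamma_xD^\star=2\Pi^\star$. Put $e_k=x_k-x^\star$ and $h_k=\bar g_k-\nabla f_k$. There are deterministic $\delta_0,C>0$ such that, whenever $\|e_k\|\le\delta_0$,
\begin{gather}
\Delta w_k=-(w_k-w^\star)+\Gamma(D^\star e_k-h_k)+\rho_k,\label{eq:step}\\
\|\rho_k\|\le C(\|e_k\|+\|\bar B_k-B^\star\|)(\|e_k\|+\|h_k\|)+C\|h_k\|\one\{\|h_k\|>\delta_0\}.\label{eq:rho}
\end{gather}
If also $\|h_k\|\le\delta_0$, then $x_k+\Delta x_k$ and $x^\star$ have the same active bounds.
\end{lemma}

These lemmas determine the behavior of the method near a single KKT point. Let $\eta=1/2$ if $b_1<1$, and $\eta=\iota_1/(2\iota_1-1)$ if $b_1=1$.

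\begin{theorem}\label{thm:local}
Suppose that Assumption~\ref{ass:noise} and \eqref{eq:secondary} hold, and that $b_2<b_1$. Let $w^\star$ be a nondegenerate KKT triplet at which $\M$ is exact. Put $E^\star=\{x_k\to x^\star\}$ and $t=\min\{b_1/2,(q-1)b_2\}$.
\begin{enumerate}
\item[(a)] If $x^\star$ is a minimizer, then on $E^\star$,
\begin{equation}\label{eq:bahadur}
w_n-w^\star=-\sum_{k=0}^{n-1}\alpha_k\prod_{j=k+1}^{n-1}(1-\alpha_j)\,(H^\star)^{-1}\begin{pmatrix}\xi(x^\star;\zeta_k)\\0\end{pmatrix}+o_p(n^{-t}).
\end{equation}
\item[(b)] If $x^\star$ is a minimizer, \eqref{eq:range} holds and $\P(E^\star)>0$, then under $\P(\cdot\mid E^\star)$,
\begin{equation}\label{eq:clt}
\bar\alpha_n^{-1/2}(w_n-w^\star)\xrightarrow{d}\mathcal N(0,\eta\,\Omega^\star).
\end{equation}
\item[(c)] If $x^\star$ is a saddle with $\Pi^\star\Sigma^\star\Pi^\star\ne0$ and \eqref{eq:range} holds, then $\P(E^\star)=0$.
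\end{enumerate}
\end{theorem}

When $\P(E^\star)=1$, part (b) gives the normal limit of \citet{GNMN} with fewer moments and for a larger set of parameters. Combining all parts with Theorem~\ref{thm:global} gives our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:noise} and \ref{ass:landscape} hold, together with \eqref{eq:range} and \eqref{eq:secondary}. For any initialization, almost surely on $\G$, the sequence $x_k$ converges to a strict local minimizer $x_\infty$ of \eqref{eq:problem}. For every minimizer $x^\star$ that is reached with positive probability, \eqref{eq:clt} holds conditionally on $x_k\to x^\star$.
\end{theorem}

Let $w_\infty$ and $H_\infty$ denote the KKT triplet and the matrix $H^\star$ at $x_\infty$.

\begin{corollary}\label{cor:efficient}
Under Assumptions~\ref{ass:noise} and \ref{ass:landscape}, suppose that $\P(\G)=1$. Take $\alpha_k=\gamma_k=1/(k+1)$, $p\ge3/2$, and $1/(2q-2)\le b_2<1$. Then
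\[
\sqrt n\,(w_n-w_\infty)=-\frac1{\sqrt n}\sum_{k=0}^{n-1}H_\infty^{-1}\begin{pmatrix}\xi(x_\infty;\zeta_k)\\0\end{pmatrix}+o_p(1).
\]
The optimal limit \eqref{eq:benchmark} holds conditionally on each event $\{w_\infty=w^\star\}$ of positive probability.
\end{corollary}

If the noise has moments of all orders, every $b_2\in(0,1)$ is therefore efficient. The inactive multipliers are $o_p(\sqrt{\alpha_n})$ by \eqref{eq:clt}. When $b_2>1/2$, the Robbins--Siegmund argument of \citet{GNMN} gives $\bar\xi_k\to0$ almost surely. By Lemma~\ref{lem:step}, these multipliers then eventually shrink by the factor $1-\bar\alpha_k$ at every step, which recovers the almost-sure rates stated there.

\subsection{Sharpness of the momentum range}

\begin{theorem}\label{thm:sharp}
Fix $q\ge2$ and $b_1,b_2\in(0,1]$. Let $\bar\alpha_k=\alpha_k=(k+1)^{-b_1}$, $\beta_k=(k+1)^{-b_2}$ and $\gamma_k=1/(k+1)$, and take zero initial values. In each case below there is a strongly convex quadratic program that satisfies Assumption~\ref{ass:noise} and EGMFCQ on $\X$, whose only KKT point is a nondegenerate minimizer, and for which the stated conclusion holds under every rule $\M$.
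\begin{enumerate}
\item[(a)] If $(q-1)b_2<t'<b_1/2$, then $\P(\|x_n-x^\star\|\ge n^{-t'}/C)\to1$ for some $C$.
\item[(b)] If $b_2\ge b_1$, then $\alpha_n^{-1/2}(\lambda_n-\lambda^\star)$ has a limit law different from the one in \eqref{eq:clt}.
\item[(c)] If $b_2<\min\{b_1,1/q\}$, then almost surely the active bounds at $x_k+\Delta x_k$ differ from those at $x^\star$ for infinitely many $k$.
\end{enumerate}
Consequently, \eqref{eq:clt} holds for all problems covered by Assumptions~\ref{ass:noise} and \ref{ass:landscape} if and only if \eqref{eq:range} holds.
\end{theorem}

Part (a) also shows that the exponent $t$ in \eqref{eq:bahadur} cannot be increased below the threshold. For $q>2$, the range in (c) overlaps \eqref{eq:range}. For example, with $q=4$, $b_1=1$ and $1/6\le b_2<1/4$, the method is efficient although it may never settle on the correct active set.

\subsection{Practical inference: plug-in covariance estimation}

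We keep the estimator of \citet{GNMN}. Let $\Sigma_n$ be the sample covariance of $\{\nabla F(x_k;\zeta_k)\}_{k\le n}$. Let $J_n$ stack $\nabla c_n$ with the gradients of the bounds that are active at $x_n+\Delta x_n$. Define
\[
H_n=\begin{pmatrix}\bar B_n&J_n^\top\\J_n&0\end{pmatrix},\qquad \Omega_n=H_n^\dagger\begin{pmatrix}\Sigma_n&0\\0&0\end{pmatrix}H_n^\dagger .
\]

\begin{theorem}\label{thm:plugin}
Under the conditions of Theorem~\ref{thm:local}(b), $\Omega_n\to\Omega^\star$ in probability on $E^\star$. If $v^\top\Omega^\star v>0$, then for every $z>0$,
\[
\P\Big(|v^\top(w_n-w^\star)|\le z\sqrt{\eta\,\bar\alpha_n\,v^\top\Omega_nv}\ \Big|\ E^\star\Big)\longrightarrow\P(|\mathcal N(0,1)|\le z).
\]
\end{theorem}

The interval is computed without knowing which minimizer the run approaches, and it has the nominal coverage for that minimizer. \citet{GNMN} prove almost-sure consistency of $\Omega_n$ under four moments. Consistency in probability is enough for coverage, and it needs only $q=2$.

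\section{Conclusion and Future Work}\label{sec:5}

We have shown that SSQP with momentum finds a local minimizer of a nondegenerate nonconvex problem and estimates it efficiently, together with its multipliers. The admissible momentum exponents are exactly those in \eqref{eq:range}. Their lower limit comes from the bias caused by rare large gradients.

Several questions remain. We have not proved saddle avoidance for $b_2$ below the threshold, or at saddles where strict complementarity fails or the reduced Hessian is singular. The parameter $\kappa$ in \eqref{eq:rule} must exceed a problem-dependent level, and an adaptive choice would be useful. Finally, our results are asymptotic and give no bound on the time needed to leave a saddle.

\begin{thebibliography}{99}\small
\bibitem[Barakat et~al.(2021)]{BBHS} A.~Barakat, P.~Bianchi, W.~Hachem and S.~Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. \emph{Electron. J. Stat.} 15, 2021.
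\bibitem[Bena\"im et~al.(2005)]{BHSo} M.~Bena\"im, J.~Hofbauer and S.~Sorin. Stochastic approximations and differential inclusions. \emph{SIAM J. Control Optim.} 44, 2005.
\bibitem[Berahas et~al.(2021)]{BCRZ} A.~S. Berahas, F.~E. Curtis, D.~Robinson and B.~Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM J. Optim.} 31, 2021.
\bibitem[Bianchi et~al.(2024)]{BHS} P.~Bianchi, W.~Hachem and S.~Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. \emph{Math. Oper. Res.} 49, 2024.
\bibitem[Brandi\`ere and Duflo(1996)]{BD} O.~Brandi\`ere and M.~Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 32, 1996.
\bibitem[Chung(1954)]{Chung} K.~L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.} 25, 1954.
\bibitem[Curtis et~al.(2024)]{CRZ} F.~E. Curtis, D.~P. Robinson and B.~Zhou. Sequential quadratic optimization for stochastic optimization with deterministic nonlinear inequality and equality constraints. \emph{SIAM J. Optim.} 34, 2024.
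\bibitem[Davis et~al.(2021)]{DDJ21} D.~Davis, D.~Drusvyatskiy and L.~Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.
\bibitem[Davis et~al.(2024)]{DDJ24} D.~Davis, D.~Drusvyatskiy and L.~Jiang. Asymptotic normality and optimality in nonsmooth stochastic approximation. \emph{Ann. Statist.} 52, 2024.
\bibitem[Duchi and Ruan(2021)]{DR} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Ann. Statist.} 49, 2021.
\bibitem[Fang et~al.(2024)]{FNMK} Y.~Fang, S.~Na, M.~W. Mahoney and M.~Kolar. Trust-region sequential quadratic programming for stochastic optimization with random models. arXiv:2409.15734, 2024.
\bibitem[Fang et~al.(2026)]{FKNDL} Y.~Fang, J.~Kim, S.~Na, J.~Demmel and J.~Lavaei. A trust-region interior-point stochastic sequential quadratic programming method. arXiv:2603.10230, 2026.
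\bibitem[Fuk and Nagaev(1971)]{FN} D.~Kh. Fuk and S.~V. Nagaev. Probability inequalities for sums of independent random variables. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem[Gadat et~al.(2018)]{GPS} S.~Gadat, F.~Panloup and S.~Saadane. Stochastic heavy ball. \emph{Electron. J. Stat.} 12, 2018.
\bibitem[Gao et~al.(2025)]{GNMN} Y.~Gao, M.~K. Ng, M.~W. Mahoney and S.~Na. Online inference of constrained optimization: primal-dual optimality and sequential quadratic programming. arXiv:2512.08948, 2025.
\bibitem[Greenstadt(1967)]{Gre} J.~Greenstadt. On the relative efficiencies of gradient methods. \emph{Math. Comp.} 21, 1967.
\bibitem[Hall and Heyde(1980)]{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Ledoux and Talagrand(1991)]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liu et~al.(2020)]{LGY} Y.~Liu, Y.~Gao and W.~Yin. An improved analysis of stochastic gradient descent with momentum. \emph{NeurIPS}, 2020.
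\bibitem[Na et~al.(2023)]{NAK} S.~Na, M.~Anitescu and M.~Kolar. Inequality constrained stochastic nonlinear optimization via active-set sequential quadratic programming. \emph{Math. Program.} 202, 2023.
\bibitem[Na and Mahoney(2025)]{NM} S.~Na and M.~W. Mahoney. Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. \emph{J. Mach. Learn. Res.} 26, 2025.
\bibitem[Paternain et~al.(2019)]{PMR} S.~Paternain, A.~Mokhtari and A.~Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. \emph{SIAM J. Optim.} 29, 2019.
\bibitem[Pelletier(1998)]{Pel} M.~Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. \emph{Ann. Appl. Probab.} 8, 1998.
\bibitem[Pemantle(1990)]{Pem} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
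\bibitem[Spingarn and Rockafellar(1979)]{SR} J.~E. Spingarn and R.~T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. \emph{Math. Oper. Res.} 4, 1979.
\bibitem[H.~Wang et~al.(2026)]{WFN} H.~Wang, Y.~Fang and S.~Na. TR-SSQP: a trust-region method for constrained stochastic optimization under heavy-tailed noise. arXiv:2609.30732, 2026.
\bibitem[Q.~Wang et~al.(2026)]{WPZC} Q.~Wang, C.~Piermarini, Y.~Zhu and F.~E. Curtis. Projected stochastic momentum methods for nonlinear equality-constrained optimization for machine learning. arXiv:2601.11795, 2026.
\bibitem[Ye and Na(2026)]{YN} J.~Ye and S.~Na. Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687, 2026.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Motivating Examples}\label{app:A}

Both examples use $\bar\alpha_k=\alpha_k=\gamma_k=1/(k+1)$, any $b_2\in(0,1)$, and the rule \eqref{eq:rule} with large $\kappa$.

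\subsection{A double well}

Let $F(x;\zeta)=(x^2-1)^2/4+\zeta x$ on $[-2,2]$, with $\zeta\sim\mathcal N(0,1)$ and zero initial values. The KKT points are the saddle $0$ and the minimizers $\pm1$. The iteration is symmetric under $(x,\zeta,\mu_1,\mu_2)\mapsto(-x,-\zeta,\mu_2,\mu_1)$, so neither minimizer can be an almost-sure limit. By Corollary~\ref{cor:efficient}, each is reached with probability $1/2$, and $\sqrt n(x_n-x_\infty)\to\mathcal N(0,1/4)$ in distribution.

\subsection{Principal component analysis}

Let $F(x;\zeta)=-(\zeta^\top x)^2$, $c(x)=\|x\|^2-1$ and $\X=[-2,2]^d$. Let $\zeta\sim\mathcal N(0,A)$, where $A$ has eigenvalues $a_1>\dots>a_d>0$ and unit eigenvectors $v_j$. The KKT points are $\pm v_j$, with $\lambda^\star=a_j$ and $W^\star=2(a_jI-A)$. All are nondegenerate, although $W^\star$ is singular. For $j\ge2$, the direction $v_1$ has negative curvature, and $v_1^\top\Sigma^\star v_1=4a_1a_j>0$.

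EGMFCQ holds at each $x\ne0$, with $z=-c(x)x/(2\|x\|^2)$. Also
\[
c_{k+1}=(1-\bar\alpha_k\theta_k)c_k+\bar\alpha_k^2\|\Delta x_k\|^2\ge\min\{c_k,0\},
\]
so $\|x_k\|\ge\min\{\|x_0\|,1\}$. Thus $\G$ is certain for every $x_0\ne0$. Corollary~\ref{cor:efficient} gives the efficient joint limit for the leading eigenvector, up to sign, and its eigenvalue.

\section{Preparation Lemmas}

The first lemma is a form of a result of \citet{Chung}.

\begin{lemma}\label{lem:filter}
Let $a_k\sim\iota k^{-b}$ with $\iota>0$ and $b\in(0,1]$, and let $t\ge0$. Put $\chi=0$ if $b<1$ and $\chi=t/\iota$ if $b=1$, and assume $\chi<1$. If $y_{k+1}=(1-a_k)y_k+a_kv_k$ and $k^tv_k\to v$, then $k^ty_k\to v/(1-\chi)$.

Consequently, for nonnegative sequences with $y_{k+1}\le(1-a_k)y_k+a_kv_k$, each of the bounds $O(k^{-t})$ and $o(k^{-t})$ passes from $v_k$ to $y_k$.
\end{lemma}

\begin{proof}
The sequence $k^ty_k$ obeys a recursion of the same form. Its gain is $1-(1+1/k)^t(1-a_k)\sim(1-\chi)a_k$, and its input tends to $v/(1-\chi)$. The gains are not summable, so Toeplitz's lemma gives the limit. The second claim follows by comparison.
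\end{proof}

\begin{lemma}[Classical inequalities]\label{lem:classical}
Let $X_1,\dots,X_N$ be real martingale differences.
\begin{enumerate}
\item[(a)] (Rosenthal; \citealp[Theorem~2.12]{HH}.) For $r\ge2$, with $V$ the sum of the conditional variances, $\E|\sum_iX_i|^r\le C_r(\E V^{r/2}+\sum_i\E|X_i|^r)$.
\item[(b)] (Azuma--Hoeffding.) If $|X_i|\le1$, then $\P(\sum_iX_i>N\epsilon)\le e^{-N\epsilon^2/2}$.
\item[(c)] (L\'evy; \citealp[Proposition~2.3]{LT}.) If the $X_i$ are independent and symmetric, then $\P(\max_i|X_i|>R)\le2\P(|\sum_iX_i|>R)$.
\end{enumerate}
\end{lemma}

We will write $\bar\xi_k=\sum_{i\le k}\beta_{k,i}\xi_i$, where $\beta_{k,i}=\beta_i\prod_{j=i+1}^k(1-\beta_j)$. For $b_2<1$ and $r\ge1$, Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:weights}
\sum_{i\le k}\beta_{k,i}^r\le C_r\beta_k^{r-1}.
\end{equation}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:generic}}

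Fix a set of active bounds, with constraint map $a:\R^d\to\R^r$ and Jacobian $J$. By LICQ, the feasible points with exactly these active bounds form a $C^2$ manifold $Y$ of dimension $d-r$. Consider the $C^1$ map $\Theta(x,\nu)=\nabla f(x)+J(x)^\top\nu$ from $Y\times\R^r$ to $\R^d$. The KKT triplets of the perturbed problem with $x\in Y$ solve $\Theta=v$.

The derivative of $\Theta$ sends $(y,\nu')\in\ker J\times\R^r$ to $\nabla^2_x\mathcal L\,y+J^\top\nu'$. It is invertible exactly when the reduced Hessian is nonsingular on $\ker J$. By Sard's theorem, the critical values form a null set. Each set $\{\nu_i=0\}$ has dimension $d-1$, so its image is also null. There are finitely many active sets, and hence all KKT points are nondegenerate for almost every $v$.

Fix such a $v$. By LICQ, the KKT triplets form a compact set. By strict complementarity, a convergent sequence of triplets eventually has the active set of its limit. It is then eventually constant, by the inverse function theorem. So the set is finite.\qed

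\subsection{Proof of Proposition~\ref{prop:G}}

The directions $\Delta x_k$ are bounded by the diameter of $\X$. Taylor's formula and the constraint in \eqref{eq:qp} therefore give
\begin{equation}\label{eq:feas}
\|c_{k+1}\|\le(1-\bar\alpha_k\theta_k)\|c_k\|+C\bar\alpha_k^2 .
\end{equation}
By Lemma~\ref{lem:cq}(b) and compactness, there is $\epsilon>0$ such that $\|c_k\|\le\epsilon$ implies $\theta_k=1$. Take $\epsilon_0=\min\{\epsilon,\epsilon/C\}$. Induction in \eqref{eq:feas} gives $\|c_k\|\le\epsilon$ for all $k$, and Lemma~\ref{lem:filter} then gives $c_k\to0$. Hence all accumulation points are feasible.\qed

\subsection{Proof of Theorem~\ref{thm:global}}

Fix a run in $\G$ on which the limit in Lemma~\ref{lem:window} holds. Constants may depend on this run.

\smallskip\noindent\textbf{Feasibility.}
The accumulation points form a compact set. It is covered by finitely many neighborhoods from Lemma~\ref{lem:cq}, and their union eventually contains $x_k$. Thus $\liminf\theta_k>0$, and \eqref{eq:feas} gives $c_k\to0$. All accumulation points are therefore feasible. By Lemma~\ref{lem:cq}(b), for large $k$,
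\begin{equation}\label{eq:mult}
\theta_k=1,\qquad\|(\lambda_k^{\rm sub},\mu_k^{\rm sub})\|\le C(1+\|\bar g_k\|).
\end{equation}

\noindent\textbf{Descent.}
Put $\sigma_k=\min\{1,\|\bar\xi_k\|\}+\|\phi_k\|+\|c_k\|+\alpha_k$. Since $x_k\in\X$, optimality in \eqref{eq:qp} gives $(\bar g_k+\bar B_k\Delta x_k+\nabla c_k^\top\lambda_k^{\rm sub})^\top\Delta x_k\le0$. If $\|\bar\xi_k\|\le1$, this and \eqref{eq:mult} imply
\[
\nabla f_k^\top\Delta x_k\le-\kappa_1\|\Delta x_k\|^2+C\sigma_k .
\]
If $\|\bar\xi_k\|>1$, the same inequality holds because $\sigma_k\ge1$ and $\Delta x_k$ is bounded.

Suppose that $\|\Delta x_k\|^2+\sigma_k\to0$ along a subsequence. The multipliers are bounded along it by \eqref{eq:mult}. Passing to the limit in the KKT conditions of \eqref{eq:qp} shows that its accumulation points lie in $\K$. Hence, for each $\epsilon>0$, the quantity $\|\Delta x_k\|^2+\sigma_k$ is bounded away from zero over all large $k$ with $\dist(x_k,\K)\ge\epsilon$. Taylor's formula now gives a constant $\eta_\epsilon>0$ such that, for large $k$,
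\[
f_{k+1}\le f_k-\eta_\epsilon\alpha_k\one\{\dist(x_k,\K)\ge\epsilon\}+C\alpha_k\sigma_k .
\]
Let $T=\sum_{k=n}^{N-1}\alpha_k$. If $\dist(x_k,\K)\ge\epsilon$ for $n\le k<N$, then Lemma~\ref{lem:window} yields
\begin{equation}\label{eq:descent}
f_N-f_n\le-\eta_\epsilon T+o(1)(1+T)\qquad\text{as }n\to\infty,\text{ uniformly in }N.
\end{equation}

\noindent\textbf{Convergence.}
We finish with the usual argument for a Lyapunov function with few critical values \citep[cf.][]{BHSo}. Suppose that $\liminf f_k<\limsup f_k$. Between these numbers choose an interval $[y-2h,y+2h]$ that misses the finite set $f(\K)$. Its preimage in $\X$ has positive distance from $\K$. Since $f_{k+1}-f_k\to0$, there are arbitrarily large $n<N$ with $f_n\le y-h$, $f_N\ge y+h$, and $f_n,\dots,f_N$ all in the interval. This contradicts \eqref{eq:descent}, so $f_k$ converges.

Next suppose that $\dist(x_n,\K)\ge2\epsilon$ infinitely often. Since $\|x_{k+1}-x_k\|\le C\alpha_k$, the distance stays at least $\epsilon$ over an interval with $T\in[\epsilon/(2C),\epsilon/C]$. By \eqref{eq:descent}, $f_k$ then drops by a fixed amount infinitely often, which is impossible. Thus $\dist(x_k,\K)\to0$. As $\K$ is finite and the increments vanish, $x_k$ converges.\qed

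\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Put $s_k=(k+1)^{-t}$. Both $\sqrt{\alpha_k}$ and $\beta_k^{q-1}$ are $O(s_k)$. Under \eqref{eq:range}, $s_k\asymp\sqrt{\alpha_k}$.

\smallskip\noindent\textbf{Step 1: Localization.}
By Egorov's theorem, there is an event $E\subseteq E^\star$, with $\P(E^\star\setminus E)$ arbitrarily small, on which $x_k\to x^\star$ uniformly. By Lemmas~\ref{lem:window} and \ref{lem:tail}, we can choose deterministic $\delta_k\to0$ so slowly that
\begin{equation}\label{eq:delta}
\max\{\|e_k\|,\|\phi_k\|\}\le\delta_k\ \text{ on }E,\qquad \E\big[\|\bar\xi_k\|\one\{\|\bar\xi_k\|>\delta_k\}\big]=o(s_k).
\end{equation}
Fix a large $k_0$, with $2\delta_k\le\delta_0$ for $k\ge k_0$. Shrink $E$ slightly so that $w_{k_0}$ is bounded on it. It suffices to prove (a) on each such $E$, and in case (c) to prove $\P(E)=0$.

From now on $k\ge k_0$, pathwise statements are made on $E$, and
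\[
|X|_E=\E\big[\|X\|\one_E\big].
\]
The event $E$ depends on the future. We never condition on it when estimating a martingale; we use only $|X|_E\le(\E\|X\|^2)^{1/2}$.

Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:crude}
\|\rho_k\|+\|\Delta x_k\|+\|\Delta w_k+w_k-w^\star\|\le C(\|e_k\|+\|\bar\xi_k\|+\|\phi_k\|).
\end{equation}
Hence $|w_{k+1}-w^\star|_E\le(1-\alpha_k)|w_k-w^\star|_E+C\alpha_k$, and $|w_k-w^\star|_E$ is bounded. For $\epsilon\in(0,1]$ we may therefore define
\[
\omega_k=s_k+\epsilon,\qquad M_\epsilon=1+\sup_{k\ge k_0}\frac{|w_k-w^\star|_E}{\omega_k}<\infty .
\]
Below, all constants and all $o(\cdot)$ terms are independent of $\epsilon$. To ensure this, Lemma~\ref{lem:filter} is applied separately, by linearity, to the initial value and to each part of the input.

\smallskip\noindent\textbf{Step 2: Removing the momentum.}
We shift the iterate, as is common for momentum methods \citep[e.g.,][]{LGY}. With $\varpi_k=\alpha_k(1-\beta_k)/\beta_k$, the definition of $\bar\xi_k$ reads
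\[
\alpha_k\bar\xi_k=\alpha_k\xi_k+\varpi_k(\bar\xi_{k-1}-\bar\xi_k).
\]
Put $z_k=w_k-w^\star-\varpi_k\Gamma\bar\xi_{k-1}$. This vector is $\F_k$-measurable, and
\begin{equation}\label{eq:shift}
|z_k-(w_k-w^\star)|_E\le C\alpha_k/\sqrt{\beta_k}=o(\sqrt{\alpha_k}).
\end{equation}
A superscript $x$ will denote the primal block. From \eqref{eq:step},
\begin{equation}\label{eq:z}
z_{k+1}=(1-\alpha_k)z_k+\alpha_k\big\{\Gamma(D^\star z_k^x-\xi_k)+r_k\big\},
\end{equation}
where
\[
r_k=\rho_k-\Gamma\phi_k+\frac{\bar\alpha_k-\alpha_k}{\alpha_k}\Delta w_k+\varpi_k\Gamma(D^\star\Gamma_x-I)\bar\xi_{k-1}+\frac{\varpi_k-\varpi_{k+1}}{\alpha_k}\Gamma\bar\xi_k .
\]

\noindent\textbf{Step 3: The remainder.}
We claim that
\begin{equation}\label{eq:r}
|r_k|_E\le o(1)\,M_\epsilon\,\omega_k .
\end{equation}

\emph{Shift terms.} We have $|\varpi_k-\varpi_{k+1}|\le C\alpha_k/(k\beta_k)\le C\alpha_k^2/\beta_k$. So the last two terms of $r_k$ contribute $O(\alpha_k/\sqrt{\beta_k})=o(s_k)$.

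\emph{Lag.} By \eqref{eq:lag}, \eqref{eq:crude} and $\alpha_k=o(\beta_k)$,
\[
|\phi_{k+1}|_E\le(1-\beta_{k+1}/2)|\phi_k|_E+C\alpha_k(M_\epsilon\omega_k+\sqrt{\beta_k}).
\]
Since $b_2<1$, Lemma~\ref{lem:filter} gives $|\phi_k|_E\le C(\alpha_k/\beta_k)(M_\epsilon\omega_k+\sqrt{\beta_k})\le o(1)M_\epsilon\omega_k$.

\emph{Random stepsize.} By \eqref{eq:crude}, this term contributes at most $C\alpha_k^{p-1}(M_\epsilon\omega_k+\sqrt{\beta_k})$. The condition on $p$ gives $p>1$ and $\alpha_k^{p-1}\sqrt{\beta_k}=o(\sqrt{\alpha_k})$, as required.

\emph{Linearization error.} Define
\begin{align*}
V_k&=(1-\gamma_k)V_{k-1}+\gamma_k\{\nabla^2F(x_k;\zeta_k)-\nabla^2f_k\},& V_{-1}&=\bar Q_{-1}-\nabla^2f(x^\star),\\
\bar e_k&=(1-\gamma_k)\bar e_{k-1}+\gamma_k\|e_k\|,& \bar e_{-1}&=0.
\end{align*}
The Hessians are Lipschitz and $\M$ is exact, so
\begin{equation}\label{eq:B}
\|\bar B_k-B^\star\|\le C(\|w_k-w^\star\|+\bar e_k+\|V_k\|).
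\end{equation}
Let $N_k=(\|e_k\|+\|\phi_k\|+\|\bar\xi_k\|)\one\{\|\bar\xi_k\|\le\delta_k\}$, so that $N_k\le3\delta_k$. Use \eqref{eq:crude} when $\|\bar\xi_k\|>\delta_k$, and \eqref{eq:rho} with \eqref{eq:B} otherwise. This gives
\[
\|\rho_k\|\le C\big\{\|\bar\xi_k\|\one\{\|\bar\xi_k\|>\delta_k\}+\delta_k\|w_k-w^\star\|+(\bar e_k+\|V_k\|)N_k\big\}.
\]
The first two terms satisfy the bound \eqref{eq:r}, by \eqref{eq:delta} and the definition of $M_\epsilon$. For the third there are two cases.

Suppose that $b_3<1$ or $\iota_3>1/2$. Lemma~\ref{lem:filter}, applied to the squared Frobenius norm, gives $\E\|V_k\|^2\le C\gamma_k$. Since $t\le1/2$, it also gives $|\bar e_k|_E\le CM_\epsilon\omega_k$. Moreover,
\[
(\bar e_k+\|V_k\|)N_k\le3\delta_k\bar e_k+\|V_k\|^2+\delta_k(\|e_k\|+\|\phi_k\|)+\|V_k\|\|\bar\xi_k\| .
\]
The contribution is thus at most $C(\delta_kM_\epsilon\omega_k+\gamma_k+\sqrt{\gamma_k\beta_k})$. The last two terms are $o(\sqrt{\alpha_k})$ by \eqref{eq:secondary}.

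Otherwise $b_3=1$, $\iota_3>b_1/4$ and $b_2>b_1/2$. Then $t=b_1/2<2\iota_3$, and both $\E\|V_k\|^2$ and $\beta_k$ are $o(s_k)$. Also $\E[\|e_k\|^2\one_E]\le\delta_kM_\epsilon\omega_k$. Minkowski's inequality and Lemma~\ref{lem:filter}, with exponents $t/2$ and $0$, give $\E[\bar e_k^2\one_E]\le o(1)M_\epsilon\omega_k$. The same bound holds for $\E[N_k^2\one_E]$, because $N_k^2\le3\delta_k(\|e_k\|+\|\phi_k\|)+3\|\bar\xi_k\|^2$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:r}.

\smallskip\noindent\textbf{Step 4: Solving forward and backward.}
For a sequence $(y_k)$, define
\[
\mathcal S[y]_n=\sum_{k=k_0}^{n-1}\alpha_k\prod_{j=k+1}^{n-1}(1-\alpha_j)\,y_k,\qquad
\mathcal U[y]_n=\sum_{k=n}^{\infty}\alpha_k\prod_{j=n}^{k}(1+\alpha_j)^{-1}y_k,
\]
and let $\pi_n=\prod_{j=k_0}^{n-1}(1-\alpha_j)$. The weights of $\mathcal U$ are at most $\alpha_n$, and they sum to one by telescoping. Together with Lemma~\ref{lem:filter} and the condition on $\iota_1$, this gives
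\begin{equation}\label{eq:ops}
\pi_n=o(\sqrt{\alpha_n}),\qquad \mathcal S[\omega]_n+\mathcal U[\omega]_n\le C\omega_n,\qquad \E\|\mathcal S[\xi]_n\|^2+\E\|\mathcal U[\xi]_n\|^2\le C\alpha_n .
\end{equation}
Recall that $\Gamma_xD^\star=2\Pi^\star$. The primal block of \eqref{eq:z} therefore multiplies $(I-\Pi^\star)z_k^x$ by $1-\alpha_k$, and $\Pi^\star z_k^x$ by $1+\alpha_k$. Hence
\begin{align}
(I-\Pi^\star)z_n^x&=(I-\Pi^\star)\big\{\pi_nz_{k_0}^x+\mathcal S[r^x-\Gamma_x\xi]_n\big\},\label{eq:stable}\\
\Pi^\star z_n^x&=\Pi^\star\,\mathcal U[\Gamma_x\xi-r^x]_n,\label{eq:unstable}\\
z_n&=\pi_nz_{k_0}+\mathcal S[\Gamma D^\star z^x-\Gamma\xi+r]_n.\label{eq:full}
\end{align}
To justify \eqref{eq:unstable}, solve backward from time $N$ and let $N\to\infty$. The terminal term vanishes in $|\cdot|_E$, since $|z_N|_E$ is bounded and $\sum\alpha_k=\infty$. The noise series converges in $L^2$. The remainder series converges in $|\cdot|_E$, since $\sup_k|r_k|_E<\infty$ by \eqref{eq:r} with $\epsilon=1$.

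Bound $z^x$ by \eqref{eq:stable} and \eqref{eq:unstable}, and then bound $z$ by \eqref{eq:full}. With \eqref{eq:shift} and \eqref{eq:ops}, we obtain
\[
M_\epsilon\le C_0\Big(1+\sup_{k\ge k_0}|r_k|_E/\omega_k\Big),
\]
where $C_0$ does not depend on $\epsilon$. By \eqref{eq:r}, there is $k_1$, also independent of $\epsilon$, such that the ratio is at most $M_\epsilon/(2C_0)$ for $k>k_1$. For $k\le k_1$ it is at most $C/s_{k_1}$. It follows that $\sup_\epsilon M_\epsilon<\infty$. Letting $\epsilon\to0$ in \eqref{eq:r} gives $|r_k|_E=o(s_k)$, and therefore
\begin{equation}\label{eq:small}
|\mathcal S[r]_n|_E+|\mathcal U[r]_n|_E=o(s_n).
\end{equation}

Finally, we replace $\xi_k$ by the i.i.d.\ variables $\xi_k^\star=\xi(x^\star;\zeta_k)$. Continuity and uniform integrability imply that $\xi(x;\zeta)\to\xi(x^\star;\zeta)$ in $L^2$ as $x\to x^\star$. So the martingale differences $(\xi_k-\xi_k^\star)\one\{\|e_k\|\le\delta_k\}$ tend to zero in $L^2$. They equal $\xi_k-\xi_k^\star$ on $E$, and thus
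\begin{equation}\label{eq:iid}
|\mathcal S[\xi-\xi^\star]_n|_E+|\mathcal U[\xi-\xi^\star]_n|_E=o(\sqrt{\alpha_n}).
\end{equation}

\noindent\textbf{Step 5: Proof of (a).}
At a minimizer $\Pi^\star=0$, so $D^\star\Gamma_x=(\Gamma_xD^\star)^\top=0$. Multiplying \eqref{eq:stable} by $D^\star$ removes the noise, and \eqref{eq:small} gives $|D^\star z_n^x|_E=o(s_n)$. Inserting this into \eqref{eq:full} and using \eqref{eq:shift} and \eqref{eq:iid}, we get
\[
|w_n-w^\star+\Gamma\,\mathcal S[\xi^\star]_n|_E=o(s_n).
\]
The identity $D^\star\Gamma_x=0$ also gives $H^\star\Gamma=H_B\Gamma$, so $\Gamma=(H^\star)^{-1}\binom I0$. The terms with $k<k_0$ in \eqref{eq:bahadur} are $O_p(\pi_n)$. This proves (a).

\smallskip\noindent\textbf{Step 6: Proof of (b).}
Let $\alpha_{n,k}$ be the scalar weights in \eqref{eq:bahadur}. Lemma~\ref{lem:filter}, with gains asymptotic to $2\alpha_n$ and $4\alpha_n$, gives
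\[
\sum_k\alpha_{n,k}^2\sim\eta\,\alpha_n,\qquad\sum_k\alpha_{n,k}^4=o(\alpha_n^2).
\]
Hence $\max_k\alpha_{n,k}=o(\sqrt{\alpha_n})$. By Lindeberg's theorem, $\alpha_n^{-1/2}\sum_k\alpha_{n,k}\xi_k^\star$ converges in law to $\mathcal N(0,\eta\Sigma^\star)$.

For fixed $j$, the first $j$ summands are negligible and the others are independent of $\F_j$. So the limit is the same conditionally on any event in $\F_j$ of positive probability. Since $E^\star$ can be approximated in probability by such events, the limit is also the same conditionally on $E^\star$. Now use (a), $s_n\asymp\sqrt{\alpha_n}$ and $\bar\alpha_n/\alpha_n\to1$.

\smallskip\noindent\textbf{Step 7: Proof of (c).}
The matrix $\Gamma_x=|R^\star|^\dagger$ maps the range of $\Pi^\star$ onto itself. So some $v$ in this range has $v^\top\Gamma_x\Sigma^\star\Gamma_xv>0$. Put $Y_n=\mathcal U[v^\top\Gamma_x\xi^\star]_n$. By \eqref{eq:unstable}, \eqref{eq:small} and \eqref{eq:iid},
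\begin{equation}\label{eq:future}
|v^\top z_n^x-Y_n|_E=o(\sqrt{\alpha_n}).
\end{equation}
The weights in $Y_n$ are at most $\alpha_n$, and they are at least $\alpha_n/C$ for $n\le k\le n+n^{b_1}$. Thus $\operatorname{Var}(Y_n)\ge\alpha_n/C$, and $Y_n/\sqrt{\operatorname{Var}(Y_n)}$ is asymptotically standard normal by Lindeberg's theorem.

The variable $Y_n$ is independent of $\F_n$, whereas $v^\top z_n^x$ is $\F_n$-measurable. For every $\delta>0$, \eqref{eq:future} therefore gives
\[
\P(E)\le\limsup_n\P\big(|v^\top z_n^x-Y_n|\le\delta\sqrt{\alpha_n}\big)\le\limsup_n\ \sup_{y\in\R}\P\big(|y-Y_n|\le\delta\sqrt{\alpha_n}\big)\le C\delta .
\]
Hence $\P(E)=0$.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:efficient}}

By Theorem~\ref{thm:global}, almost every run in $\G$ converges to one of finitely many KKT points. Theorem~\ref{thm:local}(c) excludes the saddles, and Theorem~\ref{thm:local}(b) applies at the minimizers. For the corollary, note that all weights in \eqref{eq:bahadur} equal $1/n$ when $\alpha_k=1/(k+1)$, and sum over the minimizers.\qed

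\subsection{Proof of Theorem~\ref{thm:sharp}}

For (a) and (c), take $d=1$, no equality constraint, $\X=[0,1]$, and $F(x;\zeta)=(x+1)^2/2+\zeta x$. Let $\zeta$ be symmetric, with $\P(|\zeta|>y)=y^{-q'}$ for $y\ge1$, where $q'>q$ is chosen below. The only KKT point is $x^\star=0$, with $\mu_1^\star=1$. The iteration is
\[
x_{k+1}=(1-\alpha_k)x_k+\alpha_ky_k,\qquad y_k=\clip_{[0,1]}(x_k-\bar g_k/\bar B_k).
\]
In both cases $b_2<b_1$, so $|\phi_k|\le1$ and $\bar g_k\le3+\bar\xi_k$ for large $k$. For these $k$,
\begin{equation}\label{eq:wrong}
\bar\xi_k\le-3-\kappa_2\quad\Longrightarrow\quad y_k=1 .
\end{equation}

\noindent\textbf{Proof of (a).}
Take $q'=1+t'/b_2$. Then $q'>q$ and $q'b_2=b_2+t'<b_1$. Let $L=\lfloor n^{b_1}/2\rfloor$ and $l=\lceil n^{b_2}\rceil$. Since $y_k\ge0$, unrolling the iteration gives
\begin{equation}\label{eq:unroll}
x_n\ge\frac1{CL}\sum_{k=n-L}^{n-1}y_k .
\end{equation}
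In this window choose $K=\lfloor L/(2l)\rfloor$ disjoint blocks of length $2l$, with starting points $k_j$. For $k$ in block $j$, let $\tilde\xi_k=\sum_{i=k_j}^k\beta_{k,i}\zeta_i$. Each weight in this sum is at least $1/(Cl)$. In the second half of the block the sum has at least $l$ terms. Symmetry and Lemma~\ref{lem:classical}(c) then give
\[
\P(\tilde\xi_k\le-4-\kappa_2)\ge\tfrac14\,\P\Big(\max_{k_j\le i\le k}\beta_{k,i}|\zeta_i|>4+\kappa_2\Big)\ge l^{1-q'}/C .
\]
Let $X_j\in[0,1]$ be the fraction of indices in the second half of block $j$ with $\tilde\xi_k\le-4-\kappa_2$. The $X_j$ are independent, and
\[
\Lambda:=\sum_j\E X_j\ge Kl^{1-q'}/C\asymp n^{b_1-q'b_2}\to\infty .
\]
Their sum has variance at most $\Lambda$, so $\sum_jX_j/\Lambda\to1$ in probability. Also $X_j$ is independent of $\bar\xi_{k_j-1}$, and so
\[
\E\sum_jX_j\one\{\bar\xi_{k_j-1}>1\}\le C\beta_n\Lambda=o(\Lambda).
\]
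If $\bar\xi_{k_j-1}\le1$, then $\bar\xi_k\le\tilde\xi_k+1$ throughout block $j$. By \eqref{eq:wrong}, the sum in \eqref{eq:unroll} is therefore at least $l\Lambda/2$ with probability tending to one. On that event, $x_n\ge l^{1-q'}/C\ge n^{-t'}/C$.

\smallskip\noindent\textbf{Proof of (c).}
Take $q'=1/b_2$. For every $R$, the series $\sum_k\P(\beta_k|\zeta_k|>R)$ diverges. By the Borel--Cantelli lemma, $\beta_k|\zeta_k|$ is almost surely unbounded. So is $\bar\xi_k$, because $\beta_k|\zeta_k|\le|\bar\xi_k|+|\bar\xi_{k-1}|$. By symmetry, the tail event $\{\liminf\bar\xi_k=-\infty\}$ has probability at least $1/2$, and hence probability one. Now \eqref{eq:wrong} gives $y_k=1$ infinitely often.

\smallskip\noindent\textbf{Proof of (b).}
Take $\X=[-1,1]$, $c(x)=x$, and $F(x;\zeta)=x^2/2+\zeta x$ with $\zeta\sim\mathcal N(0,1)$. Then $w^\star=0$, and the dual entry of $\Omega^\star$ equals $1$. Along the run, $x_k=0$ and $\lambda_{k+1}=(1-\alpha_k)\lambda_k-\alpha_k\bar\xi_k$. In particular, $\lambda_k$ is a centered Gaussian variable. The moments $A_k=\E\bar\xi_k^2$, $G_k=-\E[\lambda_k\bar\xi_k]$ and $U_k=\E\lambda_k^2$ satisfy
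\begin{align*}
A_{k+1}&=(1-\beta_{k+1})^2A_k+\beta_{k+1}^2,\\
G_{k+1}&=(1-\beta_{k+1})\{(1-\alpha_k)G_k+\alpha_kA_k\},\\
U_{k+1}&=(1-\alpha_k)^2U_k+2\alpha_k(1-\alpha_k)G_k+\alpha_k^2A_k .
\end{align*}
Applying Lemma~\ref{lem:filter} three times gives
\[
\frac{(A_k,G_k,U_k)}{\alpha_k}\longrightarrow
\begin{cases}(0,0,0),&b_2>b_1,\\(1/2,\,1/4,\,1/4),&b_2=b_1<1,\\(1,1,2),&b_2=b_1=1.\end{cases}
\]
The limit \eqref{eq:clt} would require $U_k/\alpha_k$ to tend to $1/2$, $1/2$ and $1$, respectively.

The final equivalence follows from (a), (b) and Theorem~\ref{thm:main}, since Lemma~\ref{lem:rule} provides an exact rule for each example.\qed

\subsection{Proof of Theorem~\ref{thm:plugin}}

Work on an event $E$ as in Appendix~\ref{app:local}. There, $w_n-w^\star$, $h_n$, $\bar e_n$ and $V_n$ all tend to zero in probability. By Lemma~\ref{lem:step}, the probability of a wrong active set at step $n$ tends to zero. By \eqref{eq:B}, $\bar B_n\to B^\star$. Hence $H_n\to H_B$ in probability on $E$.

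The $L^2$ continuity used for \eqref{eq:iid} gives
\[
\frac1{n+1}\sum_{k\le n}\E\big[\|\nabla F(x_k;\zeta_k)-\nabla F(x^\star;\zeta_k)\|^2\one_E\big]\to0 .
\]
By the law of large numbers at $x^\star$ and the Cauchy--Schwarz inequality, $\Sigma_n\to\Sigma^\star$ in probability on $E$. Thus $\Omega_n\to\Gamma\Sigma^\star\Gamma^\top$, which equals $\Omega^\star$ by Step~5. The coverage statement follows from \eqref{eq:clt} and Slutsky's theorem.\qed

\section{Proofs of Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:cq}}

Let $z$ be the vector given by EGMFCQ. For small $\bar\theta\in(0,1]$, the point $\bar y=\bar x+\bar\theta z$ is interior to $\X$. Put $\Lambda_{x,\theta}(y)=\theta c(x)+\nabla c(x)(y-x)$. Then $\Lambda_{\bar x,\bar\theta}(\bar y)=0$. If $c(\bar x)=0$, then also $\Lambda_{\bar x,1}(\bar y)=0$.

Since $\nabla c(\bar x)$ has full row rank, there is $\epsilon>0$ such that $\Lambda_{x,\bar\theta}(\X)$ contains the closed $\epsilon$-ball about $0$ for all $x$ near $\bar x$. When $c(\bar x)=0$, the same holds for $\Lambda_{x,1}(\X)$. Scaling a step that is feasible for $\bar\theta$ by $\theta/\bar\theta$ proves (a). Feasibility in (b) is immediate.

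For the multipliers, the KKT conditions give
\[
(g+B\Delta x+\nabla c(x)^\top\lambda)^\top(y-x-\Delta x)\ge0\qquad\text{for all }y\in\X.
\]
If $\lambda\ne0$, choose $y$ with $\Lambda_{x,1}(y)=-\epsilon\lambda/\|\lambda\|$. This yields $\epsilon\|\lambda\|\le\|g+B\Delta x\|\operatorname{diam}(\X)$. Finally, $\mu_1-\mu_2=g+B\Delta x+\nabla c(x)^\top\lambda$, and $\mu_1,\mu_2$ have disjoint supports.\qed

\subsection{Proof of Lemma~\ref{lem:rule}}

A Lipschitz scalar function induces a Lipschitz map of symmetric matrices in the Frobenius norm. So \eqref{eq:rule} is locally Lipschitz. It is also bounded, which gives the second condition in Definition~\ref{def:exact}.

By strict complementarity, the positive semidefinite matrix $\nabla c(x^\star)^\top\nabla c(x^\star)+\diag(\mu_1^\star+\mu_2^\star)$ has kernel $\ker J^\star$. Hence $\hat P=P^\star$ at $w^\star$ for large $\kappa$. The matrix to be clipped is then
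\[
W^\star+2R^\star_-+\kappa(I-P^\star).
\]
Its compression to $\ker J^\star$ is $|R^\star|$, which is positive definite there. A Schur complement shows that its smallest eigenvalue is bounded away from zero for large $\kappa$. Its largest eigenvalue is at most $\kappa+3\|W^\star\|$. So the clipping is inactive for large $\kappa$, and $(B^\star-W^\star)P^\star=2R^\star_-$.\qed

\subsection{Proof of Lemma~\ref{lem:window}}

The bound on $\bar\xi_k$ follows from orthogonality of martingale differences and \eqref{eq:weights}. The bound on $\phi_k$ follows from \eqref{eq:lag}, $\|x_{k+1}-x_k\|\le C\alpha_k$, and Lemma~\ref{lem:filter}.

Put $Y_k=\min\{1,\|\bar\xi_k\|\}$ and fix $b\in(b_2,b_1)$. Let $l_n=\lceil n^b\rceil$, $L_n=\lceil n^{b_1}\rceil$ and $I_n=[n,n+L_n)$. For large $n$ and $k\in I_n$, unrolling the last $l_n$ steps gives
\[
\E[Y_k\mid\F_{k-l_n+1}]\le\exp(-n^{b-b_2}/C)\,\|\bar\xi_{k-l_n}\|+C\sqrt{\beta_n}.
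\]
By Chebyshev's inequality and the Borel--Cantelli lemma, $\|\bar\xi_k\|\le k$ eventually. So these conditional expectations tend to zero almost surely, uniformly over $k\in I_n$.

Along each residue class modulo $l_n$, the variables $Y_k-\E[Y_k\mid\F_{k-l_n+1}]$ are martingale differences bounded by one. By Lemma~\ref{lem:classical}(b), the probability that some class has average above $\epsilon$ on $I_n$ is at most $l_n\exp(-\epsilon^2\lfloor L_n/l_n\rfloor/2)$. This is summable in $n$. Hence $L_n^{-1}\sum_{k\in I_n}Y_k\to0$ almost surely.

On $I_n$ we have $\alpha_k\asymp1/L_n$. Any interval $[n,N)$ is therefore covered by at most $1+C\sum_{k=n}^{N-1}\alpha_k$ consecutive windows of this form. Each window contributes $o(1)$ to $\sum_k\alpha_kY_k$.\qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Fix $\epsilon>0$ and put $T=\epsilon/\beta_k$. Let $\xi_i'$ be $\xi_i\one\{\|\xi_i\|\le T\}$ minus its conditional mean given $\F_i$. Set $A=\sum_i\beta_{k,i}\xi_i'$ and $A'=\bar\xi_k-A$. According to which of $A,A'$ has the larger norm,
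\[
\|\bar\xi_k\|\one\{\|\bar\xi_k\|>\delta\}\le2\|A'\|+2\|A\|\one\{\|A\|>\delta/2\}\le2\|A'\|+C_\delta\|A\|^{2q}.
\]
The weights sum to at most one, so uniform integrability gives
\[
\E\|A'\|\le2T^{1-q}\sup_{x\in\X}\E\big[\|\xi(x;\zeta)\|^q\one\{\|\xi(x;\zeta)\|>T\}\big]=o(\beta_k^{q-1}).
\]
The $\xi_i'$ have bounded conditional variances, and $\E\|\xi_i'\|^{2q}\le CT^q$. Apply Lemma~\ref{lem:classical}(a) to each coordinate and use \eqref{eq:weights}. This gives
\[
\E\|A\|^{2q}\le C(\beta_k^q+\beta_k^{2q-1}T^q)=C(\beta_k+\epsilon^q)\beta_k^{q-1},
\]
with $C$ independent of $\epsilon$. Divide by $\beta_k^{q-1}$, let $k\to\infty$, and then let $\epsilon\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}

Exactness gives $P^\star B^\star P^\star=R^\star+2R^\star_-=|R^\star|$. For any $v$, the vector $y=\Gamma_xv$ lies in $\ker J^\star$ and solves $P^\star B^\star y=P^\star v$. Hence $\Gamma_x=|R^\star|^\dagger$, and
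\[
\Gamma_xD^\star=|R^\star|^\dagger P^\star D^\star=2|R^\star|^\dagger R^\star_-=2\Pi^\star .
\]

For small $\delta_0$, Lemma~\ref{lem:cq}(b) gives $\theta_k=1$. Suppose first that $\|h_k\|\le\delta_0$, and consider the system
\begin{equation}\label{eq:linear}
\begin{pmatrix}\bar B_k&J(x_k)^\top\\J(x_k)&0\end{pmatrix}\begin{pmatrix}\Delta x\\\nu-\nu^\star\end{pmatrix}
=-\begin{pmatrix}\bar g_k+J(x_k)^\top\nu^\star\\a(x_k)\end{pmatrix}
=-\begin{pmatrix}W^\star e_k+h_k\\J^\star e_k\end{pmatrix}+O(\|e_k\|^2).
\end{equation}
By LICQ and the bounds on $\bar B_k$, the matrix has a uniformly bounded inverse. So the solution is $O(\delta_0)$. For small $\delta_0$, the bound multipliers in $\nu$ are positive, and $x_k+\Delta x$ satisfies the remaining bounds strictly. Thus \eqref{eq:linear} gives the solution of the strongly convex problem \eqref{eq:qp}, with the active bounds of $x^\star$. Its multipliers are unique, because $J(x_k)$ has full row rank.

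The inverse of the matrix in \eqref{eq:linear} differs from $H_B^{-1}$ by $O(\|e_k\|+\|\bar B_k-B^\star\|)$. Moreover,
\[
H_B^{-1}\begin{pmatrix}W^\star e_k+h_k\\J^\star e_k\end{pmatrix}=\begin{pmatrix}e_k\\0\end{pmatrix}-\Gamma(D^\star e_k-h_k).
\]
Subtracting the current dual error gives \eqref{eq:step} and \eqref{eq:rho}.

If $\|h_k\|>\delta_0$, define $\rho_k$ by \eqref{eq:step}. Then
\[
\rho_k=(e_k+\Delta x_k,\ \lambda_k^{\rm sub}-\lambda^\star,\ \mu_k^{\rm sub}-\mu^\star)-\Gamma(D^\star e_k-h_k).
\]
By Lemma~\ref{lem:cq}(b) and the boundedness of $\X$, we have $\|\rho_k\|\le C(1+\|h_k\|)\le C(1+1/\delta_0)\|h_k\|$. This proves \eqref{eq:rho} in the remaining case.\qed

\end{document}
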